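# The Cover–Hart property of kernel machines and the dimension of the domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the distribution-free guarantee of Cover and Hart for the nearest neighbour rule extends to Laplace kernel machines that fit the sample exactly. For both the minimum norm interpolant and the hard margin support vector machine in $\mathbb R^d$, with any prescribed sequence of bandwidths, the following are equivalent:

1. the asymptotic error never exceeds twice the Bayes error,
2. the rule is consistent whenever the labels are deterministic,
3. $d=1$.

For $d\ge2$ we construct a problem with deterministic labels on which, almost surely and along the full sequence of sample sizes, the misclassification error tends to one and the squared loss tends to infinity. The same holds for the ReLU neural tangent kernel of any depth. The proof carries Pestov's tree construction from spaces of infinite Nagata dimension into the Euclidean plane.

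## 1. Introduction

The $1$-nearest neighbour rule reproduces every training label, and yet it has a guarantee valid for all distributions. In $\mathbb R^d$, its expected error is asymptotically at most twice the Bayes error. Cover and Hart [6] proved this under a continuity assumption, which Stone [20] removed. In particular, the rule learns every measurable concept from noiseless examples.

Kernel machines without regularization also fit all the labels, and they describe very wide neural networks in the kernel regime [10]. Belkin, Ma and Mandal [3] observed that they perform well, especially with the Laplace kernel. Belkin, Hsu and Mitra [2] used the Cover–Hart bound as a benchmark for interpolating rules and proved risk bounds for certain local schemes. Mallinar *et al.* [12] placed the Laplace kernel and the ReLU neural tangent kernel in the same class as the nearest neighbour rule, that of *tempered* overfitting. Zhou *et al.* [21] extended the discussion to arbitrary target functions. These last two analyses rest on a Gaussian design ansatz. Barzilai and Shamir [1] obtained rigorous, nearly tempered bounds under spectral assumptions.

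Do these kernel machines obey a Cover–Hart theorem? To our knowledge this has remained open, even for deterministic labels and even with a larger constant in place of two. Steinwart [18] proved that the hard margin machine with a universal kernel is consistent if the two classes lie at a positive distance from each other. The inconsistency theorems of Rakhlin and Zhai [16] and their successors [5, 9, 11] require noisy labels. They do not decide the question, since the nearest neighbour rule is inconsistent under noise as well.

Our approach comes from the work of Pestov [13], who showed that the nearest neighbour rule has the Cover–Hart property in a complete separable metric space exactly when the space is sigma-finite dimensional in the sense of Nagata. His counterexample, which extends one of Preiss [15], is built from a *hub* that misleads arbitrarily many *satellites*. Each satellite is then replaced by a much smaller configuration of the same kind, and so on along a tree. For the nearest neighbour rule such hubs do not exist in $\mathbb R^d$. We find that for kernel machines they exist already in the plane.

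**Theorem 1.1.** *Let $d\ge1$ and let $\sigma_n>0$ be any sequence. Consider either the minimum norm interpolant or the hard margin support vector machine, using the kernel $e^{-|x-x'|/\sigma_n}$ on $n$-samples in $\mathbb R^d$. For learning problems with non-atomic input law, the following are equivalent.*

1. *For every problem, the upper limit of the expected error is at most twice the Bayes error.*
2. *For every problem with deterministic labels, the expected error tends to zero.*
3. *There is no problem with deterministic labels on which the error tends to one almost surely.*
4. *$d=1$.*

The substance lies in the implication (3)⇒(4). We prove it for all *conical* kernels, meaning radial kernels with a corner on the diagonal, and for all *margin interpolants*, a class containing both of the above rules. The definitions are in Section 2.

**Theorem 1.2.** *Let $\Omega\subset\mathbb R^D$ be a compact set containing a two-dimensional $C^1$ submanifold. For each $n$, let $\mathcal K_n$ be a finite family of conical kernels on $\Omega$. There exist a non-atomic Borel probability measure $\mu$ on $\Omega$, a Borel function $\eta\colon\Omega\to\{\pm1\}$ and numbers $A_n\to\infty$ with the following property.*

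*For almost every i.i.d. sequence $X_1,X_2,\ldots$ of law $\mu$, and for every choice of margin interpolants $f_n$ of the samples $(X_i,\eta(X_i))_{i\le n}$ with kernels from $\mathcal K_n$,*
$$\mu\{x:\ \eta(x)f_n(x)\le-A_n\}\to1 .$$
*In particular, the error of $\operatorname{sign}f_n$ tends to one, while the Bayes error is zero.*

The families $\mathcal K_n$ allow the bandwidth to be selected from a prescribed finite grid in any data-dependent way, for instance by cross-validation.

Two things have to be added to the scheme of [13]. The first is the hub. A collection of $N$ close pairs with opposite labels contributes a term $N\sin\theta$ to the predictor, where $\theta$ is the polar angle, and at small scales this term does not decay with the distance. Each further sample point corrects the predictor in its own direction. If these directions turn slowly, the angular slope survives up to $N^2$ corrections. So a hub can mislead far more points than it contains.

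The second is the timing. The construction in [13] gives failure along a subsequence of sample sizes. Our configurations work over arbitrarily long ranges of sample sizes, and we refine them one at a time. This gives a full limit.

Section 2 fixes the setting and treats the real line. Section 3 describes margin interpolants at small scales, and Section 4 proves Theorem 1.2. Section 5 deals with neural tangent kernels and with the scope of the result.

## 2. Preliminaries

### 2.1. General setting

A *sample* is a finite set $Z$ of distinct points with labels $y_z\in\{\pm1\}$. Input laws are assumed non-atomic, so random sample points are almost surely distinct. The error of a real function $f$ is $P[\operatorname{sign}f(X)\ne Y]$, and the Bayes error is the infimum of this quantity over measurable $f$.

**Definition 2.1.** A kernel $K$ on a compact set $\Omega\subset\mathbb R^D$ is *conical* if it is strictly positive definite and $K(x,x')=\kappa(|x-x'|)$, where $\kappa\in C^1[0,\operatorname{diam}\Omega]$ and $\kappa'(0)<0$.

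The Laplace kernel is conical for every bandwidth. We write $K_x=K(\cdot,x)$. Inner products are taken in the reproducing kernel Hilbert space $H$ of $K$.

**Definition 2.2.** A function $f$ is a *margin interpolant* of $Z$ if $y_zf(z)\ge1$ for all $z\in Z$ and there is a non-empty $V\subseteq Z$ such that
$$f=v_0+\sum_{z\in V}v_zK_z,\qquad f(z)=y_z\ \text{ for } z\in V,$$
where either $v_0=0$ or $\sum_{z\in V}v_z=0$.

The *minimum norm interpolant* is the case $V=Z$, $v_0=0$. The *hard margin support vector machine* minimizes $\|f\|_H$ subject to $y_zf(z)\ge1$ on $Z$. By the Karush–Kuhn–Tucker conditions it is a margin interpolant, with $V$ the set of support vectors. Theorem 1.1 refers to these two rules. The alternative $\sum v_z=0$ makes Theorem 1.2 apply also to their versions with an unpenalized offset.

### 2.2. Implication (4)⇒(1)

Rescale the line so that the bandwidth is one. The interpolant $f=\sum v_ze^{-|x-z|}$ satisfies $f''=f$ off the sample. Between consecutive sample points $z<z'$, therefore,
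$$f(x)=\frac{y_z\sinh(z'-x)+y_{z'}\sinh(x-z)}{\sinh(z'-z)} .$$
Beyond an extreme sample point $z$ we have $f(x)=y_ze^{-|x-z|}$. So $\operatorname{sign}f$ is the nearest neighbour classifier, except at finitely many midpoints.

The formulas also give $|f|\le1$, so $y_zf$ has a maximum at $z$. The jump of $f'$ at $z$ is $-2v_z$, whence $y_zv_z\ge0$. Thus $f$ also solves the hard margin problem.

It remains to quote [7, Theorem 5.1]: under every distribution on $\mathbb R^d\times\{\pm1\}$, the expected error of the nearest neighbour rule converges to a limit not exceeding twice the Bayes error.

### 2.3. Implications (1)⇒(2)⇒(3)⇒(4)

The first two are immediate. The last one follows from Theorem 1.2, applied to a closed ball of $\mathbb R^d$ with $d\ge2$.

## 3. Conical kernels at small scales

Fix a conical kernel $K$. Multiplying $K$ by a positive constant does not change the margin interpolants, so we assume $\kappa'(0)=-\frac12$. Put $L=\max|\kappa'|$.

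### 3.1. A well-conditioned basis

**Lemma 3.1.** *For $a,a',b,b'\in\Omega$ with $b\ne b'$, let $\Delta=\langle K_a-K_{a'},K_b-K_{b'}\rangle$.*

(i) $|\Delta|\le2L\min\{|a-a'|,|b-b'|\}$.

(ii) *Along any sequence of quadruples with $|a-a'|=o(\max\{|a-b|,|a-b'|\})$, we have $\Delta=o(|b-b'|)$.*

*Proof.* Part (i) holds because $K$ is $L$-Lipschitz in each variable.

For (ii), passing to subsequences, we may assume that either $|a-a'|=o(|b-b'|)$ or $|b-b'|=O(|a-a'|)$. The first case follows from (i). In the second case, $|a-a'|=o(|x-a|)$ uniformly for $x$ on the segment $[b',b]$. The gradient of $x\mapsto\kappa(|x-a|)$ is $\kappa'(|x-a|)(x-a)/|x-a|$. Since $\kappa'$ is uniformly continuous, replacing $a$ by $a'$ changes this gradient by $o(1)$, uniformly on the segment. Now integrate along the segment. ∎

Let $x_1,\ldots,x_n\in\Omega$ be distinct. For $j\ge2$, let $x_j^-$ be a point nearest to $x_j$ among $x_1,\ldots,x_{j-1}$. We call the pair $(x_j^-,x_j)$ an *edge*, and set
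$$\varepsilon_j=|x_j-x_j^-|,\qquad\varphi_j=K_{x_j}-K_{x_j^-}.$$
Set also $\varepsilon_1=1$ and $\varphi_1=K_{x_1}$. Finally, let
$$g_j=\varphi_j/\varepsilon_j,\qquad T_{ij}=\langle\varphi_i,g_j\rangle .$$
For $i\ge2$, the number $T_{ij}$ is the increment of $g_j$ along the $i$-th edge. The functions $g_j$ and the entries of $T$ are bounded by a constant depending only on $K$.

The next lemma is a form of local nondeterminism (cf. Pitt [14]).

**Lemma 3.2.** *Every principal submatrix of $T$ is invertible, and the norm of its inverse is bounded by a constant depending only on $K$ and $n$.*

*Proof.* The principal minors of $T$ equal those of the Gram matrix
$$\Gamma_{ij}=\langle\varphi_i,\varphi_j\rangle/\sqrt{\varepsilon_i\varepsilon_j}.$$
By Cramer's rule it is enough to bound the least eigenvalue of $\Gamma$ from below.

Suppose that this eigenvalue tends to zero along a sequence of configurations. Passing to a subsequence, assume that the indices of the points $x_j^-$ are constant, that the points converge, and that all ratios $\varepsilon_i/\varepsilon_j$ and $|x_i-x_j|/\varepsilon_j$ converge in $[0,\infty]$.

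Call $i$ and $j$ equivalent if $\varepsilon_i/\varepsilon_j$ has a finite positive limit and $|x_i-x_j|/\varepsilon_j$ is bounded. For inequivalent indices, $\Gamma_{ij}\to0$. This follows from Lemma 3.1, together with the bound $|\langle\varphi_1,\varphi_j\rangle|\le L\varepsilon_j$ for $j\geq 2$. We reach a contradiction by showing that the block of each class has a positive definite limit along a subsequence.

The class of the index $1$ consists of those $j$ for which $\varepsilon_j\not\to0$. For such $j$, the limit of $x_j$ differs from the limits of all earlier points. Since $K$ is strictly positive definite, the limits of the corresponding vectors $\varphi_j$ are linearly independent.

In any other class fix an index $l$, translate $x_l$ to the origin, and dilate by $1/\varepsilon_l$. Along a subsequence, the endpoints of the edges of this class converge to points $p_j^-,p_j$. The signed measures $\nu_j=\delta_{p_j}-\delta_{p_j^-}$ are linearly independent, because $p_j$ differs from $p_j^-$ and from the endpoints of earlier edges. As $\kappa(r)=\kappa(0)-r/2+o(r)$,
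$$\frac{\langle\varphi_i,\varphi_j\rangle}{\varepsilon_l}\to-\frac12\iint|p-q|\,d\nu_i(p)\,d\nu_j(q).$$
Schoenberg [17] proved that $\iint|p-q|\,d\nu\,d\nu<0$ for every non-zero finitely supported signed measure $\nu$ of total mass zero in a Euclidean space. Hence the limit is positive definite. ∎

**Corollary 3.3.** *Let $f$ be a margin interpolant, and enumerate its set $V$ as $x_1,\ldots,x_n$ in any order. Then $f=v_0+\sum_jc_jg_j$, where $v_0$ and all $c_j$ are bounded in terms of $K$ and $n$.*

*Proof.* If $v_0=0$, then $Tc$ has entries $y_{x_1}$ and $y_{x_j}-y_{x_j^-}$, and Lemma 3.2 applies. If $\sum v_z=0$, then $c_1=0$, and we use the submatrix with indices $j\ge2$. The equation $f(x_1)=y_{x_1}$ then bounds $v_0$. ∎

### 3.2. Persistence of the slope

Put $\psi(\theta)=(1+\cos\theta)/2$. It will turn out that a sample point in the direction $\theta_j$ changes the predictor at larger distances by a multiple of $\psi(\theta-\theta_j)$. This is an orthogonal projection step in the space spanned by $1,\cos,\sin$.

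Projections in slowly turning directions lose little length. This is familiar as the quantum Zeno effect, and it also appears in the study of continual learning [8]. We need the following version.

**Lemma 3.4.** *Let $N\ge16$, $J+1\le N^2$ and $|\beta|\le1$. Let $\theta_0=0$ and $\theta_1,\ldots,\theta_{J+1}\in[0,\frac12]$ satisfy $\sum_{j=0}^J(\theta_{j+1}-\theta_j)^2\le\frac14$. Suppose that*
$$F_0(\theta)=\beta+N\sin\theta,\qquad F_j(\theta)=F_{j-1}(\theta)+c_j\psi(\theta-\theta_j),\qquad|F_j(\theta_j)|\le1$$
*for $1\le j\le J$. Then $F_J'\ge N/2$ between $\theta_J$ and $\theta_{J+1}$.*

*Proof.* For $F$ in the real span of $1,\cos,\sin$, define
$$I_F(\theta)=e^{\mathrm i\theta/\sqrt2}\Big(F'(\theta)+\frac{\mathrm i}{\sqrt2}\big(F(\theta)+2F''(\theta)\big)\Big).$$
Since $F'''=-F'$, differentiation gives
$$I_F'(\theta)=-\tfrac12e^{\mathrm i\theta/\sqrt2}F(\theta).$$
Since $\psi(0)=1$, $\psi'(0)=0$ and $\psi''(0)=-\frac12$, we have $I_{F_j}(\theta_j)=I_{F_{j-1}}(\theta_j)$. Also $|I_{F_0}(0)-N|\le1$.

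Let $U_j$ be the interval with endpoints $\theta_j,\theta_{j+1}$, and let $P=\max_{j\le J}\max_{U_j}|F_j'|$. On $U_j$ we have $|F_j(\theta)|\le1+P|\theta-\theta_j|$. Integrate $I'_{F_0},I'_{F_1},\ldots$ over the successive intervals and use the Cauchy–Schwarz inequality. For $\theta\in U_j$ this gives
$$|I_{F_j}(\theta)-N|\le1+\sum_{l=0}^J\Big(\frac{|U_l|}2+\frac{P|U_l|^2}4\Big)\le1+\frac N4+\frac P{16}.$$
The same bound holds for $|F_j'(\theta)-N\cos(\theta/\sqrt2)|$. Hence $P\le N+1+N/4+P/16$, so $P\le2N$. Consequently
$$F_j'(\theta)\ge\frac{15N}{16}-1-\frac N4-\frac N8\ge\frac N2.\qquad∎$$

### 3.3. Chains

**Definition 3.5.** A *chain* is a sequence of nodes $1,\ldots,m$ with angles $\theta_j\in[0,\frac12]$ such that, along every increasing sequence of nodes, the squared increments of the angles sum to at most $\frac14$. The nodes are of three kinds.

- The chain begins with *dipoles*. A dipole has angle $0$ and two *sites*: a lower one labelled $-1$ and an upper one labelled $+1$.
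- Each remaining node has a single site, with which we identify it. It is either an *anchor*, labelled $+1$, or a *satellite*, labelled $-1$.

The dipoles and the anchors together form the *hub*.

**Definition 3.6.** Let $S$ be a set of sites. Call a dipole *complete* if both its sites belong to $S$, and let $N$ be the number of complete dipoles. The set $S$ *traps* a satellite $s$ *at height* $A\ge0$ if

- $N\ge16$, $|S|\le N^2$ and $s\notin S$, and
- there is an anchor $r\in S$ with $r<s$ such that $N(\theta_s-\theta_j)\ge2A+4$ for all $j\in S$ with $r\le j<s$.

We place a chain in $\Omega$ as follows. Let $o$ be a point of a two-dimensional $C^1$ submanifold contained in $\Omega$. Let $\chi$ be a $C^1$ parametrization of it near $o$, with $\chi(0)=o$ and with isometric differential at $0$. For small $t>0$ put
$$p_j=t^{m+1-j}(\cos\theta_j,\sin\theta_j).$$
An anchor or satellite $j$ is placed at $\chi(p_j)$. The two sites of a dipole $j$ are placed at $\chi(p_j\pm(0,t^{m+1}))$, the sign being that of the label. The *cell* of a site is the closed ball in $\Omega$ of radius $t^{m+2}$ around it.

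For small $t$ the cells are disjoint and lie within $2t$ of $o$. As $p,p'\to0$, we have $\chi(p)-\chi(p')=d\chi_0(p-p')+o(|p-p'|)$. Limits of angles and of ratios of distances can therefore be computed in the plane.

**Proposition 3.7.** *Fix a chain, $o$, $\chi$, $K$, and numbers $\rho>0$, $n\in\mathbb N$, $A\ge0$. The following holds for all sufficiently small $t$.*

*Let $Z$ be a sample of at most $n$ points, each of which either lies in a cell and bears its label, or lies farther than $\rho$ from $o$. Let $S$ be the set of sites whose cells meet $Z$. If $S$ traps $s$ at height $A$, then every margin interpolant of $Z$ is at least $A$ on the cell of $s$.*

Nothing is assumed about the labels or the mutual distances of the points farther than $\rho$ from $o$.

*Proof.* Suppose there is a sequence of counterexamples $(Z,V,f,x)$ with $t\to0$, where $x$ is in the cell of $s$ and $f(x)<A$.

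Enumerate $V$ as follows. First take one representative from each cell meeting $V$, in the order of the nodes, with a lower site before the upper one. Next take the other points of $V$ in the cells, and finally the distant points. For small $t$, each edge is of one of four types.

- A *radial* edge ends at the first representative of a node $j$ and starts in an earlier node. Its length is asymptotic to $t^{m+1-j}$.
- A *dipole* edge goes from the lower to the upper representative of a dipole. Its length is asymptotic to $2t^{m+1}$.
- An *inner* edge lies in one cell.
- An *outer* edge ends at a distant point.

Expand $f$ as in Corollary 3.3. Let $R$ be the sum of $v_0$, the term $c_1g_1$, and the terms of the outer edges. After passing to a subsequence, all the combinatorial data are constant, and all the coefficients and the value $R(o)$ converge. By Lemma 3.1(ii) and the Lipschitz property of $g_1$, we have $R-R(o)\to0$ uniformly on the cells.

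*Inner edges.* The increment of $f$ along an inner edge is zero. By Lemma 3.1, the increments along it of $R$ and of the radial and dipole terms tend to zero. Apply Lemma 3.2 to the submatrix indexed by the inner edges. It shows that their coefficients tend to zero, so their terms tend to zero uniformly.

*Dipole edges.* Take points $a,a'\in Z$ in the upper and lower cells of a complete dipole. Then $f(a)-f(a')\ge2$. By Lemma 3.1, the increments from $a'$ to $a$ of $R$, of the radial terms and of the terms of other dipoles tend to zero. So this dipole must carry a dipole edge.

Now take for $a,a'$ the endpoints of that edge, and let $\varepsilon$ be its length. The increment of $f$ is $2$, and that of the corresponding basis function is $2(\kappa(0)-\kappa(\varepsilon))/\varepsilon\to1$. Hence there are exactly $N$ dipole edges, and their coefficients tend to $2$.

*Limiting values.* Let $z$ lie in a cell of the node $l$. For a radial or dipole edge $(b',b)$ with basis function $g$, the mean value theorem gives
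$$g(z)=\frac{|z-b'|-|z-b|}{2|b-b'|}+o(1).$$
For the radial edge of a node $j$, this yields
$$g(z)+\tfrac12\to\begin{cases}0,&l<j,\\ \psi(\theta_l-\theta_j),&l\ge j.\end{cases}$$
For the dipole edge of a node $j\ne l$, it yields $2g(z)\to\sin\theta_l$. (If $l<j$, both nodes are dipoles and the limit is zero.) For the dipole edge of the node $l$ itself, $2g(z)$ tends to the label of the cell of $z$.

Let $\bar c_j$ be the limiting coefficient of the radial edge of the node $j$, or zero if there is no such edge. We have shown that, for some constant $\beta$, the functions
$$G_l(\theta)=\beta+N\sin\theta+\sum_{j\le l}\bar c_j\psi(\theta-\theta_j)$$
satisfy
$$f(z)\to\begin{cases}G_l(\theta_l)+(\text{label of the cell of }z),&\text{if $l$ is a complete dipole},\\ G_l(\theta_l),&\text{otherwise.}\end{cases}\tag{3.1}$$

*Conclusion.* Since $f$ interpolates on $V$, formula (3.1) gives $|G_l(\theta_l)|\le1$ for every node $l$ meeting $V$. The first such node is a dipole and has no radial edge, so $|\beta|\le1$.

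Let $j$ be the last node before $s$ that meets $V$. As $s\notin S$, we have $G_s=G_j$. Apply Lemma 3.4 to the nodes up to $j$ that meet $V$, followed by $s$. It gives $G_j'\ge N/2$ between $\theta_j$ and $\theta_s$. Let $r$ be the anchor from Definition 3.6.

If $j\ge r$, then
$$G_s(\theta_s)\ge-1+\tfrac N2(\theta_s-\theta_j)\ge A+1 .$$

If $j<r$, then $G_r=G_j$. The cell of $r$ contains a point of $Z$ labelled $+1$, so $G_j(\theta_r)\ge1$ by (3.1). Lemma 3.4 with $r$ in place of $s$ gives $G_j'\ge N/2$ between $\theta_j$ and $\theta_r$ as well, and hence on all of $[\theta_r,\theta_s]$. Therefore $G_s(\theta_s)\ge A+3$.

In both cases $\lim f(x)\ge A+1$, a contradiction. ∎

## 4. Proof of Theorem 1.2

### 4.1. Chains for a long range of sample sizes

Put $h_n=\lfloor n/\log^4n\rfloor$. It is essential that $n_0$, $\delta_n$ and $A_n$ in the next lemma do not depend on $b$.

**Lemma 4.1.** *There exist $n_0$ and non-negative sequences $\delta_n\to0$ and $A_n\to\infty$ with the following property. For each integer $b\ge n_0$ there is a chain with at least two satellites, $b$ dipoles ranked $1,\ldots,b$, and $b$ anchors ranked $1,\ldots,b$, such that the following holds for $n_0\le n\le b$.*

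*Every set of at most $n$ sites which contains all the hub sites of rank at most $h_n$ traps, at height $A_n$, all but a fraction $\delta_n$ of the satellites.*

*Proof.* Let $M_j=2^{j^2}$, and write $\{u\}$ for the fractional part of $u$. Define a series of Takagi type,
$$\theta(s)=\lambda\sum_{j\ge1}j^9\,\frac{\{M_js\}}{M_j},\qquad s\in[0,1),$$
where $\lambda>0$ is determined by $\lambda\sum_jj^9\sqrt{2/M_j}=\frac12$.

The function $\{M_js\}/M_j$ has total variation at most $2$ and oscillation at most $1/M_j$. Along an increasing sequence, its increments thus have $\ell^2$ norm at most $\sqrt{2/M_j}$. By Minkowski's inequality, the increments of $\theta$ have $\ell^2$ norm at most $\frac12$. Moreover, $\theta(0)=0$ and $0\le\theta\le\frac12$.

The grids $Q_j=\{i/M_j:0\le i<M_j\}$ are nested. Enumerate their union so that each $Q_j$ is an initial segment. The anchors are the first $b$ points, ranked by this enumeration. The satellites are the points $(i+\frac12)/M$ with $0\le i<M$, where $M=M_q\ge b$ and $q$ is specified below. The chain consists of $b$ dipoles, followed by the anchors and satellites in their order in $[0,1)$, with angles given by $\theta$.

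For large $n$, let $k=k(n)$ be the largest integer with $M_k\le h_n$. Then
$$\log n\asymp k^2,\qquad n=O(k^8M_{k+1}).$$
Choose $q$ so that $M\ge k\max\{n,M_{k+1}\}$ for all $n_0\le n\le b$.

Let $S$ be a set of sites as in the statement. It has $N\ge h_n$ complete dipoles, so $N\ge16$ and $|S|\le N^2$ if $n_0$ is large. Discard a satellite $s$ if

- $0\le s-s'\le1/(kn)$ for some anchor or satellite $s'\in S$, or
- $\{M_{k+1}s\}<k^{-1/2}$.

These conditions remove fractions at most $2/k$ and $k^{-1/2}+1/k$ of the satellites, respectively. Put $\delta_n=k^{-1/2}+3/k$.

Let $s$ be a remaining satellite, so that $s\notin S$. The point $r=\lfloor M_ks\rfloor/M_k$ is an anchor of rank at most $h_n$, and so belongs to $S$. Take any $s'\in S$ with $r\le s'<s$. We estimate the terms of $(\theta(s)-\theta(s'))/\lambda$.

- For $j\le k$, no point of $Q_j$ lies in $(s',s]$. These terms sum to $\sum_{j\le k}j^9(s-s')\ge k^{10}(s-s')/10$.
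- The term $j=k+1$ is positive unless $(s',s]$ meets $Q_{k+1}$. In that case $s-s'\ge k^{-1/2}/M_{k+1}$, so the term is at least $-(k+1)^9k^{1/2}(s-s')$.
- The terms $j\ge k+2$ have total absolute value $O(k^9/M_{k+2})$. This is $o(s-s')$, because $1/(s-s')\le kn=O(k^9M_{k+1})$ and $M_{k+2}=2^{2k+3}M_{k+1}$.

None of these estimates involves $b$. For $n\ge n_0$, with $n_0$ large enough, we obtain
$$N\big(\theta(s)-\theta(s')\big)\ge h_n\,\frac{\lambda k^{10}}{20}(s-s')\ge\frac{\lambda k^9h_n}{20n}.$$
The right-hand side is of order $k$, and so tends to infinity. Denote it by $2A_n+4$, and increase $n_0$ so that $A_n\ge0$. ∎

### 4.2. The construction of the learning problem $(\mu,\eta)$

#### 4.2.1. The indexing tree

We build a rooted, finitely branching tree. Its vertices are numbered $1,2,\ldots$ in the order of creation, and they receive their children in the same order. A vertex $i$ carries

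- a closed ball $B_i$ in $\Omega$, centred on the given submanifold,
- a label $\eta_i\in\{\pm1\}$ and a weight $w_i>0$,
- a number $\gamma_i\in(0,\frac12]$, the proportion of its weight that will go to the hub,
- a range $[a_i,b_i]$ of sample sizes.

Let $c_0^{-1}=3\sum_{l\ge1}1/(l\log^2(l+1))$. As soon as $w_i$ and $\gamma_i$ are known, we choose $a_i\ge n_0$ with
$$\sum_{n\ge a_i}3n\exp(-c_0w_i\gamma_i\log^2n)\le2^{-i}.\tag{4.1}$$
The number $b_i$ is chosen later, when $i$ receives its children.

#### 4.2.2. Base of recursion

Take for $B_1$ any ball centred on the submanifold. Put $\eta_1=-1$, $w_1=1$, $\gamma_1=\frac12$ and $b_0=0$.

#### 4.2.3. Step of recursion

Suppose that the vertices $1,\ldots,i-1$ have received their children. Let $\Lambda_i$ be the set of leaves of the current finite tree. Its least element is $i$. Choose an integer $b_i$ with
$$b_i>b_{i-1},\qquad b_i\ge a_j\ \text{ for all }j\in\Lambda_i.\tag{4.2}$$

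Take the chain of Lemma 4.1 with $b=b_i$, and place it at the centre of $B_i$. Let $\rho$ be the radius of $B_i$. Choose $t$ so small that the cells are disjoint, lie in $B_i$ and have radius at most $\rho/2$. Require also that Proposition 3.7 hold for each of the finitely many triples $(K,n,A_n)$ with $n_0\le n\le b_i$ and $K\in\mathcal K_n$.

The cells become the balls of the children of $i$. The label of a child is $-\eta_i$ times the label of its site, so the satellites inherit the label $\eta_i$. The satellites share the weight $(1-\gamma_i)w_i$ equally. The hub sites share the weight $\gamma_iw_i$, a site of rank $l$ receiving a part proportional to $1/(l\log^2(l+1))$. That part is at least
$$\frac{c_0w_i\gamma_i}{l\log^2(l+1)}.\tag{4.3}$$
For each child $j$ put $\gamma_j=2^{-j}/b_i$. This completes the step.

#### 4.2.4. The measure $\mu$ and the function $\eta$

The balls along an infinite branch shrink to a point, and distinct branches give distinct points. These points form a Cantor set $C\subseteq\Omega$. The weights define a Borel probability measure $\mu$ on $C$ with $\mu(B_i)=w_i$. A child has at most half the weight of its parent. Hence $w_i\to0$, and $\mu$ is non-atomic.

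The label along a branch can change only when the branch passes from a vertex $l$ to one of its hub sites. This has probability at most $\gamma_l$, and $\sum\gamma_l<\infty$. So for $\mu$-almost every $x$ the labels along its branch are eventually constant. Let $\eta(x)$ be their eventual value, and put $\eta=1$ at all other points. This is a Borel function.

If $l$ is a proper descendant of $i$, then $\gamma_l\le2^{-l}/b_i$. Summing over $l>i$, we get, for every child $j$ of $i$,
$$\mu\{x\in B_j:\eta(x)\ne\eta_j\}\le\frac{2^{-i}}{b_i}\,w_j.\tag{4.4}$$

### 4.3. Convergence of the error to one

#### 4.3.1. Good vertices

Let $X_1,X_2,\ldots$ be i.i.d. with law $\mu$. Almost surely they are distinct points of $C$. Call a vertex $i$ *good* if both of the following hold.

(a) Whenever one of $X_1,\ldots,X_{b_i}$ lies in the ball of a child $j$ of $i$, its label is $\eta_j$.

(b) For each $n\in[a_i,b_i]$, every hub cell of rank at most $h_n$ in the chain of $i$ contains one of $X_1,\ldots,X_n$.

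By (4.4), condition (a) fails with probability at most $2^{-i}$. For a given $n$, condition (b) concerns at most $3n$ cells. By (4.3), each has measure at least $c_0w_i\gamma_i(\log^2n)/n$. So (b) fails with probability at most $2^{-i}$, by (4.1).

By the Borel–Cantelli lemma, almost surely all but finitely many vertices are good. Fix a sample path with these properties.

#### 4.3.2. Predictor in the ball of a good vertex

Let $j$ be good and let $a_j\le n\le b_j$. Each of $X_1,\ldots,X_n$ either lies outside $B_j$, or lies in the ball of a child of $j$ and bears its label. By (b) and Lemma 4.1, the occupied sites trap all but a fraction $\delta_n$ of the satellites at height $A_n$.

Apply Proposition 3.7 to $-\eta_jf_n$, which is a margin interpolant for the labels multiplied by $-\eta_j$. It gives $\eta_jf_n\le-A_n$ on the cells of the trapped satellites. Together with (4.4), this yields
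$$\mu\{x\in B_j:\eta(x)f_n(x)\le-A_n\}\ge(1-\gamma_j)(1-\delta_n)(1-2^{-j})\,w_j.\tag{4.5}$$

#### 4.3.3. $n\to\infty$

Given a large $n$, define $i$ by $b_i<n\le b_{i+1}$. The balls $B_j$ with $j\in\Lambda_i$ partition $C$. Every $j\in\Lambda_i\setminus\{i\}$ is good, and by (4.2) it satisfies
$$a_j\le b_i<n\le b_{i+1}\le b_j .$$
Summing (4.5) over these $j$, we obtain
$$\mu\{x:\eta(x)f_n(x)\le-A_n\}\ge(1-w_i)(1-\delta_n)(1-2^{-i})^2 .$$
As $n\to\infty$, also $i\to\infty$, and the right-hand side tends to one. Theorem 1.2 is proved. ∎

## 5. The ReLU neural tangent kernel fails at every depth

On the unit sphere, the neural tangent kernel of a fully connected ReLU network with $l$ hidden layers and no biases is $\Theta_l(x\cdot x')$, given by the following recursion [4, 10]:
$$\Sigma_0(u)=\Theta_0(u)=u,\qquad\Sigma_l=\alpha_1(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+\Theta_{l-1}\,\alpha_0(\Sigma_{l-1}),$$
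where
$$\alpha_0(\cos\omega)=1-\frac\omega\pi,\qquad\alpha_1(\cos\omega)=\frac{\sin\omega+(\pi-\omega)\cos\omega}\pi .$$

**Corollary 5.1.** *Let $D\ge3$, and let $l_n\ge1$ be any sequence of depths. There is a problem with deterministic labels on the unit sphere of $\mathbb R^D$ on which both the minimum norm interpolant and the hard margin machine with kernel $\Theta_{l_n}$ have, almost surely, error tending to one and squared loss tending to infinity.*

*Proof.* Let $\Omega$ be a closed spherical cap of angular radius $\pi/4$. By Theorem 1.2 it suffices to show that $\Theta_l$ is conical on $\Omega$ for every $l\ge1$.

We have
$$1-\alpha_1(\cos\omega)=\int_0^\omega(1-s/\pi)\sin s\,ds .$$
This function is analytic, equals $\omega^2/2+O(\omega^3)$, and lies in $(0,1-\cos\omega]$ for $0<\omega\le\pi/2$. Hence $\omega\mapsto\arccos\alpha_1(\cos\omega)$ is a smooth map of $[0,\pi/2]$ into itself, with value $0$ and derivative $1$ at zero.

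By induction, $\Theta_l(\cos\omega)$ is smooth on $[0,\pi/2]$, with value $l+1$ and derivative $-l(l+1)/(2\pi)$ at zero. Substituting $\omega=2\arcsin(|x-x'|/2)$ gives the required function $\kappa$.

The functions $\alpha_0$ and $\alpha_1$ have power series with non-negative coefficients, and hence so does $\Theta_l$. Infinitely many coefficients of $\Theta_l$ are positive, since a polynomial in $\cos\omega$ has zero derivative at $\omega=0$. For distinct points $x_i\in\Omega$, the positive semidefinite matrices $((x_i\cdot x_j)^p)$ tend to the identity as $p\to\infty$. So the kernel is strictly positive definite. ∎

**Remark 5.2.** The problems of Theorem 1.2 are learnable by standard methods. The nearest neighbour rule is consistent on them [7], and so is the suitably regularized support vector machine with a fixed Laplace kernel [19]. The *cost of overfitting* of [21] is the ratio of the squared loss of the interpolant to that of optimally tuned ridge regression. It tends to infinity on these problems, because the zero predictor already has loss one.

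**Remark 5.3.** Our measure lives on a very thin Cantor set. The results therefore do not contradict the predictions of [12, 21] for regular input laws. They show that, from dimension two onwards, no distribution-free guarantee is possible for these rules, even without label noise. Theorem 1.2 does not cover smooth kernels such as the Gaussian, nor bandwidths chosen from the data outside a prescribed finite list. Some restriction on the bandwidth is necessary: for a fixed sample, the Laplace classifier converges to the nearest neighbour classifier, away from ties, as the bandwidth tends to zero.
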